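\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\bar{\mathcal X}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Round}{\mathbf{Round}}
\newcommand{\Prox}{\mathbf{Prox}}
\newcommand{\Sample}{\mathbf{Sample}}
\newcommand{\Pass}{\mathbf{Pass}}
\newcommand{\algo}{\mathbf{Algorithm}}

\title{A minimax optimal algorithm for noisy, convex, zeroth-order optimisation at high confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimisation of a convex function $f$ over a bounded convex subset of $\R^d$ from $n$ adaptive noisy evaluations, when the guarantee must hold with probability $1-\delta$. For $\sqrt d\le\log(1/\delta)\le d$, we show that the minimax simple regret is
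$$\frac{d^{5/4}\log(1/\delta)^{1/4}}{\sqrt n}$$
up to powers of $\log n$, and that it is $d\sqrt{\log(1/\delta)/n}$ for smaller $\delta$. The upper bound holds for every domain and every budget. The lower bound holds on every domain once $n$ is polynomially large, and it extends to polylogarithmic $\log(1/\delta)$. So the price of confidence is a fourth root in a wide range, and the usual repetition argument is polynomially suboptimal there. We do not improve the best known rate at constant confidence.
\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be a bounded convex set with non-empty interior, and let $f:\X\to[0,1]$ be an unknown convex function. A learner has a budget of $n\ge2$ queries. In round $t$ she picks $x_t\in\X$ and receives $y_t\in[0,1]$, whose conditional mean given $x_t$ and the past is $f(x_t)$. She then outputs $\hat x\in\X$ and suffers the simple regret
$$f(\hat x)-f^*,\qquad f^*=\inf_{\X}f.$$
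Given $\delta\in(0,1/2]$, we ask for the smallest regret that can be guaranteed with probability $1-\delta$. In this introduction we omit logarithmic factors other than those in $\delta$.

Rates of the form $\mathrm{poly}(d)/\sqrt n$ go back to \cite{NY}. They were refined mostly through the study of the cumulative regret, see \cite{AFHKR,BEL,L20} and the survey \cite{Lbook}. Our starting point is the theorem of Carpentier \cite{C24}. There, a noisy center of gravity method achieves $d^2\log(1/\delta)^{3/2}/\sqrt n$ when a minimiser lies in the interior of $\X$. Online Newton methods reduce the dimension factor to $d^{3/2}$ \cite{LG,FHLM,Lbook}.

The best published rate that we know of is due to Obozov, Dvinskikh and Gasnikov \cite{ODG}, who build on preprints of mt0-svg and of Peng and Wu for the Euclidean ball (see the account in \cite{ODG}). They obtain $d^{1+1/\sqrt8}/\sqrt n\approx d^{1.354}/\sqrt n$ in expectation. They reach confidence $1-\delta$ by independent repetitions, which costs a factor $\sqrt{\log(1/\delta)}$. On the side of lower bounds, the rate $d/\sqrt n$ of \cite{Shamir} was raised to $d^{5/4}/\sqrt n$ by Rajaraman and Han \cite{RH}. For the cumulative regret, \cite{HZ} prove a lower bound of order $d\sqrt{n\log(1/\delta)}$.

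In this paper we determine the joint dependence on $d$, $n$ and $\delta$ for all $\delta\le e^{-\sqrt d}$. Write $\log(1/\delta)=d^a$ with $a>0$, and suppose that regret $\varepsilon$ takes $d^p/\varepsilon^2$ queries. For small $\varepsilon$, the exponents compare as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Upper bound of \cite{C24} & $p=4+3a$\\
Upper bound of \cite{ODG} & $p=2+1/\sqrt2+a$\\
Upper bound, Theorem~\ref{thm:up} & $p=\max\{11/4,\ (5+a)/2,\ 2+a\}$\\
Lower bound, Theorem~\ref{thm:low} & $p=\max\{(5+a)/2,\ 2+a\}$\\
\hline
\end{tabular}
\end{center}
For $0.043<a<1$, our upper bound is polynomially smaller than both that of \cite{ODG} and the cubic bound of Newton methods. It is optimal for all $a\ge1/2$. For $a\ge1$ the Newton method alone attains it, so the new range for the upper bound is $a<1$. A gap remains for $a<1/2$, and at constant confidence the bound of \cite{ODG} is better than ours.

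The algorithm follows the two-scale design of \cite[Theorem 7]{ODG}, which gives $p=11/4$ at constant confidence: a coarse Newton phase is followed by an accelerated pass on a Gibbs smoothing of $f$. We show that the coarse phase can fail with probability $e^{-d}$ at no extra cost. We also build a sampler with a deterministic budget and sub-Gaussian output, and we tune the length of the pass to $\delta$. Only the fine queries then pay for the confidence, and rebalancing the two scales gives the fourth root. The lower bound shows that this trade-off is forced. It places a hidden spike inside the hidden tube of \cite{RH}.

Section~\ref{sec:prel} contains notations and preliminary lemmas. Section~\ref{sec:alg} describes the algorithm and states the two theorems. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminary results and notations}\label{sec:prel}

Write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $\mathbb B(r)$ for the centered ball of radius $r$. The letters $W,W'$ denote independent standard Gaussian vectors. The Gaussian width of a bounded set is $w(\mathcal T)=\E\sup_{z\in\mathcal T}\langle W,z\rangle$, and $\mathrm{diam}(\mathcal T)\le\sqrt{2\pi}\,w(\mathcal T)$. Set
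$$\Lambda=\lceil C_0\log n\rceil,\qquad L=\log(1/\delta)\vee\sqrt d,\qquad D=d\vee L,\qquad \mathcal R(\lambda)=\frac{d\,[\lambda(d\vee\lambda)]^{1/4}}{\sqrt n}.$$
Here $C_0$ is a sufficiently large absolute constant. The constants $c,C>0$ are absolute, do not depend on $C_0$, and may change between lines. In particular $e^{-c\Lambda}$ is below any fixed power of $1/n$ that we need. We count queries only: computations with known objects are exact and free.

By John's theorem we may assume that the closure of $\X$ lies between $\mathbb B(1/d)$ and $\mathbb B(1)$. Let $K$ be this closure multiplied by $1-1/n$. The upper bound is trivial if $n<d$. Otherwise $f$ is $n^2$-Lipschitz on $K$. It has a minimiser $x^*$ on $K$, and $f_K:=f(x^*)\le f^*+1/n$. Write $K_h=\{x\in K:f(x)\le f_K+h\}$, and let $\Pi$ be the Euclidean projection on $K$.

\subsection{Extensions of $f$ and results on Gaussian averages of convex functions}

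With $\tau=n^{-100}$, define on $\R^d$
$$e(x)=\min_{y\in K}\Big[f(y)+\frac{\|x-y\|^2}{2\tau}\Big],\qquad b(x)=\frac{\dist(x,K)^2}{2\tau},\qquad \bar f(x)=\min_{y\in K}\big[f(y)+n^2\|x-y\|\big].$$
These functions are convex, $b$ is known, and $\nabla e,\nabla b$ are $1/\tau$-Lipschitz. For $y\in K$ we have $\|x-y\|^2\ge\|x-\Pi x\|^2+\|\Pi x-y\|^2$, and therefore
\begin{equation}\label{eq:ext}
e\ge f_K+b,\qquad 0\le f\circ\Pi+b-e\le n^{-96},\qquad 0\le\bar f-f\circ\Pi\le n^2\dist(\cdot,K).
\end{equation}

The first lemma is a form of the curvature inequality behind the Newton methods of \cite{LG,FHLM}.

\begin{lemma}\label{lem:curv}
Let $u$ be convex with $n^{101}$-Lipschitz gradient, $g=\E\nabla u(W)$ and $S=\E\nabla^2u(W)$. If $d\le r\le n$ and $\|v\|\le r$, then
$$-\langle g,v\rangle\ge\E u(W)-u(v)+\frac{\|v\|_S^2}{80r\Lambda}-2\,\tr S-\frac1n.$$
\end{lemma}

The second lemma will turn lower bounds on averaged Hessians into a bound on a Gaussian width. For convex $u$, the matrix $B_u=\E[\nabla u(W)W^\top]$ is the averaged Hessian. It is symmetric and positive semi-definite.

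\begin{lemma}\label{lem:hess}
Let $u,v$ be convex, with $\E\|\nabla u(W)\|^2$ and $\E\|\nabla v(W)\|^2$ at most $n^{300}$. Then
$$\tr(B_uB_v)\le4\Lambda^2\Big[\E\langle\nabla u(W),\nabla v(W)\rangle-\langle\E\nabla u(W),\E\nabla v(W)\rangle\Big]+\frac1n.$$
\end{lemma}

\subsection{An estimator of small increments, and concentration tools}

For $|\rho|<1$, write $T_\rho\phi(x)=\E\phi(\rho x+\sqrt{1-\rho^2}\,W')$. The next lemma lets us estimate a tiny increment of a smoothed function in a Gaussian direction, with a noise that is almost as tiny. Extrapolating in $\rho$ is a classical device from the theory of $K$-convexity \cite{Pisier}.

\begin{lemma}\label{lem:nu}
Let $\beta\ge1$ and $\rho=1/(4\Lambda^2\beta)$. There is a finitely supported signed measure $\nu$ on $[-1/2,1/2]$, of total variation $\|\nu\|\le1/2$, such that for all measurable $\phi:\R^d\to[0,1]$,
$$\Big\|\beta\big(T_\rho\phi-\E\phi(W)\big)-\int T_\varrho\phi\,d\nu(\varrho)\Big\|_{L^2(W)}\le2^{1-\Lambda}.$$
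\end{lemma}

These three lemmas are proved in Subsection~\ref{ss:tech}. We also use the following classical facts, see \cite{Versh} for the first two and for Gaussian concentration.
\begin{itemize}
\item[(F1)] (Bernstein, Azuma.) Consider at most $n$ martingale differences with conditional sub-exponential norms at most $a$, and let $1\le x\le n$. With probability $1-2e^{-x}$, all partial sums are at most $Ca\sqrt{nx}$ in absolute value. For conditionally sub-Gaussian differences, variance proxies add up.
\item[(F2)] (Talagrand's comparison inequality.) Suppose $\|\langle\xi,z\rangle\|_{\psi_2}\le\sigma\|z\|$ for all $z$, and $0\in\mathcal T\subset\mathbb B(1)$. Then $\sup_{z\in\mathcal T}\langle\xi,z\rangle\le C\sigma(w(\mathcal T)+x)$ with probability at least $1-2e^{-x^2}$.
\item[(F3)] (Brascamp--Lieb, Bakry--\'Emery.) Under a $\kappa$-strongly log-concave law, a $1$-Lipschitz function has variance at most $1/\kappa$, and is sub-Gaussian around its mean with variance proxy $1/\kappa$.
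\end{itemize}

\section{Algorithm}\label{sec:alg}

The algorithm has two phases.
\begin{itemize}
\item The routine $\Round$ works at a coarse accuracy $h$. It finds coordinates in which a standard Gaussian cloud is $h$-optimal and $K_h$ has width about $d$. This takes about $d^2D/h^2$ queries.
\item The routine $\Pass$ shrinks the cloud by a factor $s$ and reaches the accuracy $\varepsilon\approx sh$. This takes about $d^2L/(s\varepsilon)^2$ queries with the small cloud, and about $d^3/h^2$ with the large one.
\end{itemize}
For $L\le d$, the costs balance at $s^4\approx L/d$.

\subsection{Part 1: finding good coordinates}

Set $N=\lfloor n/2\rfloor$ and
$$r=d\Lambda^2,\qquad \eta=\frac{r}{\Lambda\sqrt{nD}},\qquad \gamma=\frac{\eta}{80r\Lambda},\qquad h_0=r\sqrt{D/n},\qquad h=100\Lambda h_0.$$
The routine $\Round$ starts from $\mu_1=0$ and $P_1=I$. Write $\E_t$ for the expectation given the first $t-1$ rounds. For $t=1,\dots,N$ it does the following.
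\begin{enumerate}
\item Draw $X_t=\mu_t+P_t^{-1/2}W_t$ with $W_t$ standard Gaussian, and query $\Pi X_t$. Set $Y_t=y_t\mathbf 1\{\|W_t\|^2\le d\Lambda\}$ and $\omega_t=1/(1+\E_tb(X_t))$.
\item Compute
$$\hat g_t=\omega_t\big[\E_t\nabla b(X_t)+Y_tP_t^{1/2}W_t\big],\qquad \hat S_t=\omega_t\big[\E_t\nabla^2b(X_t)+Y_tP_t^{1/2}(W_tW_t^\top-I)P_t^{1/2}\big].$$
\item Set $P_{t+1}=P_t+\gamma\hat S_t$, so that $P_{t+1}\succeq(1-\gamma)P_t$. Let $\mu_{t+1}$ be the projection of $\mu_t-\eta P_{t+1}^{-1}\hat g_t$ on $K$ for the norm $\|\cdot\|_{P_{t+1}}$.
\end{enumerate}
It returns $m=\sum_t\omega_t\mu_t/\sum_t\omega_t\in K$ and $A=(3P_{N+1})^{-1/2}$.

\begin{proposition}\label{prop:round}
Assume $h\le5$. With probability at least $1-\delta/2$, the output of $\Round$ satisfies
$$\E\bar f(m+AW)\le f_K+h,\qquad \E\,\dist(m+AW,K)^2\le2\tau,\qquad w(A^{-1}K_h)\le100d\Lambda^4.$$
\end{proposition}

A result of this kind at constant confidence is \cite[Lemma 46]{ODG}. What matters here is that $h$ does not depend on $\delta$ as long as $\delta\ge e^{-d}$.

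\subsection{Part 2: routine for reaching the fine accuracy}

In this part $L<d$ and $\Lambda^{15}\mathcal R(L)\le1$, which implies $n\ge\Lambda^{30}d^2L$. Let $R=d\Lambda^5$. We are given $m\in K$ and an invertible matrix $A$ such that
\begin{equation}\label{eq:map}
\E\bar f(m+AW)\le f_K+h,\qquad \E\,\dist(m+AW,K)^2\le2\tau,\qquad w(A^{-1}K_h)\le R/3.
\end{equation}
Write $x(z)=m+RAz$ and $\Z=\{z\in\mathbb B(1):x(z)\in K\}$, which is a known convex body. For $0<s\le1/2$, define
$$x_s(z,W)=(1-s)\,x(z)+s\,(m+AW),\qquad g_s(z)=\E\bar f(x_s(z,W)).$$

\paragraph{Proximal steps.} The sub-routine $\Prox(s,\chi,a,N')$ approximately minimises $\phi=\chi g_s+\frac12\|\cdot-a\|^2$ over $\Z$, using $N'\ge2\Lambda$ queries. Let $\zeta=\Lambda/N'$ and $u_1=0$. For $i\le N'$, it queries $\Pi x_s(u_i,W_i)$ and receives $y_i$. It then lets $u_{i+1}$ be the projection on $\Z$ of
$$u_i-\zeta\Big(\chi\frac{(1-s)R}{s}\,y_iW_i\mathbf 1\{\|W_i\|^2\le d\Lambda\}+u_i-a\Big).$$
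It returns $(v,u)$, where $u=u_{N'+1}$ and $v$ is the average of $u_1,\dots,u_{N'}$ with weights proportional to $(1-\zeta)^{-i}$.

\begin{lemma}\label{lem:prox}
Let $G=\chi R/s$ and fix $z\in\Z$. There is a centered sub-Gaussian variable $\mathcal M$, with variance proxy $CG^2\Lambda/N'$, such that
$$\phi(v)+\tfrac12\|u-z\|^2\le\phi(z)+\mathcal M+\frac{C\Lambda}{N'}\big(G^2d\Lambda+\|a\|^2+1\big).$$
\end{lemma}

\paragraph{Gradients of a smooth proxy.} From now on, fix
$$s=\frac12\Big(\frac Ld\Big)^{1/4},\quad \varepsilon=\Lambda^9s\frac{d^{3/2}}{\sqrt n},\quad k=\Big\lceil\frac dL\Big\rceil,\quad H=\frac{\varepsilon k^2}8,\quad \beta=\frac{d\Lambda}\varepsilon,\quad \kappa=\beta H.$$
Note that $sh\le\varepsilon\le1$, that $1\le\beta\le\sqrt n$, and that $k\le2d/L\le2\sqrt d$. Take $\rho,\nu$ from Lemma~\ref{lem:nu}, and let $\varsigma=\rho s/((1-s)R)$. Define
$$U(z)=\beta\,\E\bar f\big(x_s(z,\sqrt{1-\rho^2}\,W)\big),\qquad \tilde U(z)=-\log\E\exp(-U(z+\varsigma W)),$$
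$$J(a)=-\frac1\beta\log\Big[\frac1{\mathrm{vol}(\Z)}\int_\Z\exp\Big(-\tilde U(z)-\frac\kappa2\|z-a\|^2\Big)dz\Big].$$
Let $\pi_a$ be the law on $\Z$ with density proportional to the integrand, and let $\bar\pi_a$ be its mean. By Pr\'ekopa's theorem, $\tilde U$ and $J$ are convex. Differentiating gives $\nabla J(a)=H(a-\bar\pi_a)$ and $\nabla^2J\preceq HI$.

The sub-routine $\Sample(a)$ is a proximal sampler \cite{LST} with a Poisson acceptance rule in the spirit of \cite{CCDR}. It starts from $z=0$, makes $M=\lceil\Lambda(1+1/(\kappa\varsigma^2))\rceil$ moves, and returns the last point. A move from $z$ consists of three steps.
\begin{enumerate}
\item Draw $W$, and draw $Q$ from the Poisson law of mean $1$. For each $l\le Q$, draw $\varrho_l\sim|\nu|/\|\nu\|$ and a standard Gaussian $W_l'$. Query $\Pi x_s(z,\varrho_lW+\sqrt{1-\varrho_l^2}\,W_l')$ and receive $y_l$.
\item Accept $W$ with probability $\prod_{l\le Q}\big(\frac12-\|\nu\|\,\mathrm{sign}(\nu\{\varrho_l\})\,y_l\big)$, and otherwise go back to Step 1. If the move is about to exceed $\Lambda$ queries, stop and accept a fresh standard Gaussian $W$.
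\item Draw the next point $z'\in\Z$ with density proportional to
$$\exp\big(-\kappa\|z'-a\|^2/2-\|z'-z-\varsigma W\|^2/(2\varsigma^2)\big).$$
\end{enumerate}

\begin{lemma}\label{lem:sample}
$\Sample(a)$ makes at most $n/(10k)$ queries. Its output $Z\in\Z$ satisfies, for all $u\in\R^d$,
$$\E\exp\langle u,Z-\bar\pi_a\rangle\le\exp\big(C\|u\|^2/\kappa+n^{-20}\|u\|\big).$$
Moreover $\beta g_s-2\le\tilde U\le\beta g_s$ on $\Z$.
\end{lemma}

The sampler is accurate only to $1/\mathrm{poly}(n)$ in total variation, but this bound has no exceptional event. This is why it can be used at exponentially small $\delta$.

\paragraph{The pass.} The routine $\Pass$ is an accelerated gradient method on $J$. Its mirror steps are penalised by $g_{1/2}$ as in \cite{ODG}, and are computed by gradient sliding \cite{Lan}. Let $\Gamma_j=j^2/k^2$, $\alpha_j=\Gamma_j-\Gamma_{j-1}\le2/k$, and $z_0=u_0=0$. For $j=1,\dots,k$:
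\begin{enumerate}
\item Set $a_j=(\Gamma_{j-1}z_{j-1}+\alpha_ju_{j-1})/\Gamma_j$ and $\hat G_j=\frac{k^2}8(a_j-\Sample(a_j))$.
\item Set $(v_j,u_j)=\Prox\big(\frac12,\frac1{kh},u_{j-1}-\alpha_j\hat G_j,\lfloor\frac n{5k}\rfloor\big)$.
\item Set $z_j=(\Gamma_{j-1}z_{j-1}+\alpha_jv_j)/\Gamma_j$.
\end{enumerate}
Finally it computes $(v,u)=\Prox(s,1/H,z_k,\lfloor n/5\rfloor)$ and returns $\hat x=x_s(v,0)\in K$.

\begin{proposition}\label{prop:pass}
Under \eqref{eq:map}, $\Pass$ makes at most $n/2$ queries, and $f(\hat x)\le f_K+C\Lambda^6\varepsilon$ with probability at least $1-\delta/2$.
\end{proposition}

\subsection{Part 3: final algorithm}

Given $n$ and $\delta$, the main routine $\algo$ does the following.
\begin{enumerate}
\item If $\Lambda^{15}\mathcal R(L)>1$, return any point of $\X$.
\item If $h\le5$, obtain $(m,A)$ from $\Round$. Otherwise, obtain $(m,A)$ without any query: simulate $\Round$ on the same set $K$, with $n^2$ in place of $n$ and with all observations equal to $0$.
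\item If $L\ge d$, return $m$. Otherwise return the output of $\Pass$.
\end{enumerate}

\begin{theorem}\label{thm:up}
For every $\X$, every convex $f:\X\to[0,1]$, every $n\ge2$ and every $\delta\in(0,1/2]$, $\algo$ makes at most $n$ queries. With probability at least $1-\delta$,
$$f(\hat x)-f^*\le C\Lambda^{15}\mathcal R(L)=\frac{C\Lambda^{15}}{\sqrt n}\Big[d^{11/8}\ \vee\ d^{5/4}\log(1/\delta)^{1/4}\ \vee\ d\log(1/\delta)^{1/2}\Big].$$
\end{theorem}

The theorem needs no assumption on the location of a minimiser, and the bound does not involve the diameter of $\X$. We have not optimised the power of $\Lambda$. The last two terms in the bracket are necessary.

\begin{theorem}\label{thm:low}
Let $\lambda=\log(1/\delta)$. Assume $d\wedge\lambda\ge\Lambda^3$ and $n\ge d^5(d\vee\lambda)$. For every $\X$ and every algorithm, there is a convex $f:\X\to[0,1]$ such that, with Bernoulli observations,
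$$\mathbb P\Big(f(\hat x)-f^*\ge\frac{\mathcal R(\lambda)}{2\Lambda^2}\Big)>\delta.$$
\end{theorem}

So for $\delta\le e^{-\sqrt d}\wedge\frac18$ and $n\ge d^5(d\vee\lambda)$, the minimax regret on every domain is $\mathcal R(\lambda)$ up to powers of $\log n$. Indeed, the only case not covered by Theorem~\ref{thm:low} has $d\le\Lambda^6$, and then the usual two-point bound $c\sqrt{\lambda/n}$ for affine functions suffices. We do not settle whether the term $d^{11/8}$ can be removed from Theorem~\ref{thm:up}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:up}}

We may assume $\Lambda^{15}\mathcal R(L)\le1$. If $L\ge d$, then $h=100\Lambda^3\mathcal R(L)\le5$. Proposition~\ref{prop:round} and Jensen's inequality then give $f(m)\le f_K+h$.

Now let $L<d$. We check that \eqref{eq:map} holds with probability at least $1-\delta/2$. If $h\le5$, this is Proposition~\ref{prop:round}. If $h>5$, apply that proposition to the zero function with budget $n^2$. This is allowed because its proof uses only that $0\in K\subset\mathbb B(1)$ and that the function is convex, $[0,1]$-valued and $n^2$-Lipschitz on $K$. Its assumption holds since $800\Lambda^3d^{3/2}/n\le5$. We get the second part of \eqref{eq:map}, and $w(A^{-1}K)\le1600d\Lambda^4\le R/3$. The first part follows from \eqref{eq:ext}, which gives $\E\bar f(m+AW)\le2\le h$.

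Proposition~\ref{prop:pass} concludes the proof, as $\varepsilon=\Lambda^9\mathcal R(L)/2$ and $f_K\le f^*+1/n$. \qed

\subsection{Proof of Proposition~\ref{prop:round}}

The assumption $h\le5$ reads $\Lambda h_0\le1/20$, that is $n\ge400\Lambda^6d^2D$. Write
$$g_t=\omega_t\E_t\nabla e(X_t),\qquad S_t=\omega_t\E_t\nabla^2e(X_t),\qquad \Delta_t=\omega_t(\E_te(X_t)-f_K),\qquad \bar P_t=I+\gamma\sum_{i<t}S_i.$$
Then $I\preceq\bar P_t\preceq n^{101}I$.

\paragraph{Step 1: The estimators.} In this step we use the coordinates in which $P_t=I$. Gaussian integration by parts gives $g_t=\omega_t\E_t[e(X_t)W_t]$ and $S_t=\omega_t\E_t[e(X_t)(W_tW_t^\top-I)]$, and similarly for $b$. By \eqref{eq:ext}, the biases of $\hat g_t$ and $\hat S_t$ have norm at most $n^{-90}$. For a unit vector $u$, the centered versions of $\langle\hat g_t,u\rangle$ and $u^\top\hat S_tu$ have conditional sub-exponential norms at most $C$.

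Suppose that $P_t\succeq I/2$ in the original coordinates. Let $V$ be $\omega_te(X_t)$ or $\omega_tb(X_t)$. Then $V\ge0$, $\E_tV\le1$ and $\E_tV^2\le n^C$. Splitting on the event $\langle W_t,u\rangle^2\le\Lambda$ gives $\E_t[V\langle W_t,u\rangle^2]\le2\Lambda$. Hence, in any coordinates,
\begin{equation}\label{eq:size}
S_t\preceq2\Lambda P_t,\qquad \|g_t\|^2_{P_t^{-1}}\le2\Lambda,\qquad \|\hat g_t\|^2_{P_{t+1}^{-1}}\le Cd\Lambda.
\end{equation}

\paragraph{Step 2: The matrix $P_t$ is close to $\bar P_t$.} We claim that with probability at least $1-\delta/4$,
\begin{equation}\label{eq:P}
\tfrac12\bar P_t\preceq P_t\preceq\tfrac32\bar P_t\qquad\text{for all }t\le N+1.
\end{equation}
Let $u$ range over an $n^{-104}$-net of the unit sphere, and $a$ over the powers of two in $[1,2n^{101}]$. By (F1) and a union bound over these $n^{Cd}$ pairs, with the stated probability and for all $t$,
$$\gamma\Big|\sum_{i\le t}\mathbf 1\{\|u\|^2_{P_i}\le2a\}\,u^\top(\hat S_i-\E_i\hat S_i)u\Big|\le C\gamma a\sqrt{nD\log n}\le a/20.$$
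Assume \eqref{eq:P} up to time $t$. For $u$ in the net, choose $a$ with $a/2\le\|u\|^2_{\bar P_{t+1}}\le a$. All the indicators then equal one. Adding the biases, we get $|u^\top(P_{t+1}-\bar P_{t+1})u|\le\frac14\|u\|^2_{\bar P_{t+1}}$. Both matrices have norm at most $n^{102}$, and $\bar P_{t+1}\succeq I$. So the inequality extends to all unit vectors with $\frac12$ in place of $\frac14$, which proves the claim by induction.

Under \eqref{eq:P}, the bound \eqref{eq:size} gives $\gamma S_t\preceq\bar P_t$. Since $x\le2\log(1+x)$ on $[0,1]$,
\begin{equation}\label{eq:trace}
\eta\sum_t\tr(P_t^{-1}S_t)\le\frac{4\eta}\gamma\log\det\bar P_{N+1}\le Cr\Lambda d\log n\le\frac{Cr^2}{C_0}.
\end{equation}

\paragraph{Step 3: A bound that is uniform over the level set.} For $x\in K_{h_0}$, set
$$F_t(x)=\|\mu_t-x\|^2_{P_t},\qquad \epsilon_t=2h_0+2\,\tr(P_t^{-1}S_t),\qquad \ell_t(x)=\langle g_t,\mu_t-x\rangle+\epsilon_t.$$
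Suppose that \eqref{eq:P} holds and $F_t(x)\le r^2$. Lemma~\ref{lem:curv}, applied to $\omega_te(\mu_t+P_t^{-1/2}\cdot)$, gives
\begin{equation}\label{eq:ell}
\ell_t(x)\ge\Delta_t+\frac\gamma\eta\|\mu_t-x\|_{S_t}^2\ge0.
\end{equation}
Projections are contractions, so
\begin{align*}
F_{t+1}(x)&\le F_t(x)+\gamma(\mu_t-x)^\top\hat S_t(\mu_t-x)-2\eta\langle\hat g_t,\mu_t-x\rangle+C\eta^2d\Lambda\\
&\le F_t(x)-\eta\ell_t(x)+3\eta\epsilon_t+C\eta^2d\Lambda+\xi_t(x).
\end{align*}
Here $\xi_t(x)$ is the centered version of the two random terms, multiplied by $\mathbf 1\{F_t(x)\le r^2\}$. The second line uses \eqref{eq:ell}, and one of the three terms $\eta\epsilon_t$ absorbs the biases.

The sub-exponential norm of $\xi_t(x)$ is at most $C(\gamma r^2+\eta r)\le C\eta r$. Apply (F1) to all $x$ in an $n^{-60}$-net of $K_{h_0}$. With probability at least $1-\delta/4$, all the partial sums of the $\xi_t(x)$ are at most $C\eta r\sqrt{nD\log n}\le r^2/4$.

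We also have $F_1(x)\le1$, $\eta Nh_0\le r^2/\Lambda$ and $N\eta^2d\Lambda\le r^2/\Lambda$. With \eqref{eq:trace}, an induction on $t$ therefore shows that $F_{t+1}(x)+\eta\sum_{i\le t}\ell_i(x)\le r^2$ for all $t\le N$ and all $x$ in the net. Now $r^2/\eta=\Lambda nh_0$, and $\sum_t\ell_t$ is $n^{53}$-Lipschitz by \eqref{eq:size}. We conclude that
\begin{equation}\label{eq:reg}
\sum_t\Delta_t\le\Lambda nh_0,\qquad \sup_{x\in K_{h_0}}\sum_t\ell_t(x)\le2\Lambda nh_0.
\end{equation}
The rest of the proof is deterministic given \eqref{eq:P} and \eqref{eq:reg}.

\paragraph{Step 4: The cloud is near-optimal.} Since $e\ge f_K+b$, we have $\Delta_t\ge1-\omega_t$. Hence $\sum_t\omega_t\ge N-n/20\ge n/4$. By \eqref{eq:P}, $A^2\preceq P_t^{-1}$ for all $t$. Jensen's inequality, used first for the mean and then for the covariance, gives
$$\E e(m+AW)\le f_K+\frac{\sum_t\Delta_t}{\sum_t\omega_t}\le f_K+4\Lambda h_0.$$
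So $\E b(m+AW)\le1$, which is the second claim. The first claim then follows from \eqref{eq:ext}.

\paragraph{Step 5: The level set has small width.} Change coordinates so that $A=I$. Then $P_t\preceq I$ for all $t$, $\|x\|_{P_1}\le1$ on $K$, and \eqref{eq:P} gives $I\preceq\frac92(P_1+\gamma\sum_tS_t)$. Let $v$ be the support function of $K_{h_0}$. Let $X=\nabla v(W)\in K_{h_0}$ and $\bar x=\E X\in K_{h_0}$. Note that $w(K_{h_0})=\tr B_v$.

Fix $t$. Let $V\sim\mathcal N(0,P_t^{-1}-I)$ be independent of $W$, and set $u(y)=\omega_t\E e(\mu_t+y+V)$, so that $B_u=S_t$ and $\E\nabla u(W)=g_t$. With $X'=\mu_t+W+V$, convexity of $e$ and integration by parts give
$$\E\langle\nabla u(W),X\rangle\le\omega_t\E\big[e(X)-e(X')+\langle\nabla e(X'),X'\rangle\big]\le h_0+\langle g_t,\mu_t\rangle+\tr(P_t^{-1}S_t).$$
By Lemma~\ref{lem:hess}, $\tr(S_tB_v)\le4\Lambda^2\ell_t(\bar x)+1/n$. Also $\tr(P_1B_v)=\E\langle P_1W,X\rangle\le\sqrt d$. By \eqref{eq:reg},
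$$w(K_{h_0})\le\tfrac92\big(\sqrt d+1+8\gamma\Lambda^3nh_0\big)=\tfrac92\big(\sqrt d+1+r\Lambda/10\big)\le d\Lambda^3.$$
Finally, $K_h-x^*\subset100\Lambda(K_{h_0}-x^*)$ by convexity. \qed

\subsection{Proof of Proposition~\ref{prop:pass}}

The number of queries is at most $n/10+n/5+n/5$.

\paragraph{Step 1: The penalty controls a norm of small width.} Let $\mathcal K=\{z:x(z)\in K_h\}$, and define $z^*$ by $x(z^*)=x^*$. By \eqref{eq:map} and Jensen's inequality, $0\in\mathcal K$ and $w(\mathcal K)\le1/3$. So $\mathcal K$ has diameter at most one, and $z^*\in\mathcal K\subset\Z$. For $z\in\Z$ and $s'\in\{s,1/2\}$, convexity gives
\begin{equation}\label{eq:gs}
f(x_{s'}(z,0))\le g_{s'}(z)\le(1-s')f(x(z))+s'(f_K+h).
\end{equation}
Set $\Psi=1+(g_{1/2}-f_K)/h$. Then $\Psi\ge1$ on $\Z$ and $\Psi(z^*)\le2$. Since $x_{1/2}(z,0)=x(z/2)$, the point $z^*+(z/2-z^*)/\Psi(z)$ lies in $\mathcal K$. Writing $|\cdot|$ for the norm with unit ball $\mathcal K-\mathcal K$, we obtain
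\begin{equation}\label{eq:gauge}
|z-z'|\le2\Psi(z)+2\Psi(z')\qquad\text{for }z,z'\in\Z.
\end{equation}

\paragraph{Step 2: One accelerated step.} The function $\mathcal J=J/\varepsilon$ is convex, and its gradient is $k^2/8$-Lipschitz. We have $z_j-a_j=\alpha_j(v_j-u_{j-1})/\Gamma_j$ and $\alpha_j^2/\Gamma_j\le4/k^2$. Expanding $\mathcal J(z_j)$ around $a_j$ and using convexity at $z_{j-1}$ and $z^*$ gives
$$\Gamma_j\mathcal J(z_j)-\Gamma_{j-1}\mathcal J(z_{j-1})-\alpha_j\mathcal J(z^*)\le\alpha_j\langle\nabla\mathcal J(a_j),v_j-z^*\rangle+\tfrac14\|v_j-u_{j-1}\|^2.$$
Up to an additive constant, the objective of the $j$-th call of $\Prox$ is
$$\alpha_j\langle\hat G_j,\cdot\rangle+\Psi/k+\tfrac12\|\cdot-u_{j-1}\|^2.$$
Apply Lemma~\ref{lem:prox} with $z=z^*$, and write $\mathcal E_j$ for the sum of its two error terms. Let $\xi_j=\nabla\mathcal J(a_j)-\hat G_j$ and $q_j=\Psi/k+\frac14\|\cdot-u_{j-1}\|^2$. When we sum over $j$, the terms $\frac12\|u_j-z^*\|^2$ telescope, and
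\begin{equation}\label{eq:acc}
\mathcal J(z_k)-\mathcal J(z^*)\le\frac52+\sum_j\mathcal E_j+\sum_j\big[\alpha_j\langle\xi_j,v_j-z^*\rangle-q_j(v_j)\big].
\end{equation}
We will use four deviation bounds. Each holds with probability at least $1-\delta/8$.

In these calls of $\Prox$ we have $\|a\|\le1+k/2$ and $G^2=4R^2/(kh)^2\le\Lambda^4n/(k^2d)$. The deterministic parts of the $\mathcal E_j$ thus sum to at most $C(\Lambda^6+\Lambda k^4/n)\le C\Lambda^6$. The random parts have total variance proxy $C\Lambda^5/d$. Since $L\le d$, the first deviation bound is $\sum_j\mathcal E_j\le C\Lambda^6$.

\paragraph{Step 3: The noise of the gradients.} By Lemma~\ref{lem:sample}, conditionally on the past,
$$\E\exp\langle u,\xi_j\rangle\le\exp(\sigma^2\|u\|^2+n^{-18}\|u\|),\qquad \sigma^2=\frac{Ck^2}{d\Lambda}\le\frac{4C}\Lambda.$$
The smallness of $\sigma$ is the reason for requiring $L\ge\sqrt d$.

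Let $\bar v_j$ minimise $q_j$ on $\Z$. This point is determined before $\xi_j$ is drawn. By strong convexity and \eqref{eq:gauge},
$$q_j(v_j)\ge\frac{q_j(v_j)+q_j(\bar v_j)}2+\frac18\|v_j-\bar v_j\|^2\ge\frac{\alpha_j}8|v_j-\bar v_j|+\frac18\|v_j-\bar v_j\|^2.$$
Define $\Xi_j=\sup_{\|z\|\le1}[\langle\xi_j,z\rangle-|z|/8]\ge0$. By homogeneity, the $j$-th bracket in \eqref{eq:acc} is at most
$$\alpha_j\langle\xi_j,\bar v_j-z^*\rangle+\sup_{x\ge0}\big(\alpha_j\Xi_jx-x^2/8\big)=\alpha_j\langle\xi_j,\bar v_j-z^*\rangle+2\alpha_j^2\Xi_j^2.$$
The first terms have total variance proxy $C\sigma^2/k\le C/L$, and negligible bias. The second deviation bound is that their sum is at most $C$.

To bound $\Xi_j$, fix $x\ge1$. For each integer $i\ge1$, apply (F2) to $\mathbb B(1)\cap i\sigma x(\mathcal K-\mathcal K)$, whose width is at most $i\sigma x$, with deviation $x\sqrt i$. A point that first belongs to the $i$-th set has $|z|\ge(i-1)\sigma x$. So with conditional probability at least $1-4e^{-x^2}$,
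$$\Xi_j\le\sigma x\,\max_{i\ge1}\Big[C\sigma i+C\sqrt i-\frac{i-1}8\Big]\le C\sigma x,$$
because $C\sigma\le1/16$ for $C_0$ large. Thus $\exp(c\,\Xi_j^2/\sigma^2)$ has conditional expectation at most $2$. Markov's inequality gives the third deviation bound,
$$\sum_j\alpha_j^2\Xi_j^2\le\frac{C\sigma^2(k+L)}{k^2}\le C.$$
Altogether $J(z_k)\le J(z^*)+C\Lambda^6\varepsilon$.

\paragraph{Step 4: Back to $f$.} Restrict the integral defining $J(z^*)$ to $(1-1/n)z^*+\Z/n$. On this set, $\tilde U/\beta\le g_s\le f_K+sh+1/n$ by \eqref{eq:gs}. Hence
$$J(z^*)\le f_K+sh+\frac1n+\frac{2H}{n^2}+\frac{d\log n}\beta\le f_K+4\varepsilon.$$
Since $\tilde U\ge\beta g_s-2$ on $\Z$, we also have $\min_\Z[g_s+\frac H2\|\cdot-z_k\|^2]\le J(z_k)+2/\beta$. Apply Lemma~\ref{lem:prox} to the last call of $\Prox$, with $z$ the minimiser of this function, and multiply by $H$. The fourth deviation bound is
$$g_s(v)\le J(z_k)+\frac2\beta+C\frac Rs\sqrt{\frac{\Lambda L}n}+\frac{C\Lambda^2dR^2}{s^2Hn}+\frac{C\Lambda H}n.$$
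We have $(R/s)\sqrt{L/n}=4\varepsilon/\Lambda^4$ and $d/L\le k$. So each error term is at most $C\varepsilon$. We conclude with $f(\hat x)\le g_s(v)$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

By John's theorem, assume $\mathbb B(\sqrt d)\subset\X\subset\mathbb B(2d^{3/2})$. We put a prior on $f$, so it suffices to treat deterministic algorithms. Write $x_{n+1}=\hat x$. In this proof, $\varepsilon=\mathcal R(\lambda)/\Lambda^2$.

All mean functions below have the form $\frac12+\varepsilon\varphi$, and the assumption on $n$ keeps them in $[1/4,3/4]$. We use two standard inequalities. For laws $\mathbb P,\mathbb Q$, an event $\mathcal A$, and $V\sim\mathcal N(0,\sigma^2I_p/p)$,
\begin{equation}\label{eq:fano}
\mathbb P(\mathcal A)\log\frac1{\mathbb Q(\mathcal A)}\le\mathrm{KL}(\mathbb P,\mathbb Q)+1,\qquad \sup_v\mathbb P(\|V-v\|\le\sigma/5)\le e^{-p}.
\end{equation}

The construction uses a ball with a spike, as in the lower bounds for estimating a diameter \cite{BGKKLS}. Let $\mathcal C_v=\mathrm{conv}(\mathbb B(1)\cup\{v\})$. The spike is invisible from most points:
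\begin{equation}\label{eq:spike}
\langle x,v\rangle\le\|x\|\quad\Longrightarrow\quad\dist(x,\mathcal C_v)=(\|x\|-1)_+.
\end{equation}
Indeed, for $x\neq0$ the set $\mathcal C_v$ then lies in the half-space $\langle x/\|x\|,\cdot\rangle\le1$. Steps 1 to 4 treat $\lambda\le d$, and Step 5 treats $\lambda>d$.

\paragraph{Step 1: The functions.} Let $p=\lfloor d/2\rfloor$, $T=(d/\lambda)^{1/4}$ and $\sigma^2=\Lambda^2/\lambda\le1/\Lambda$. We ignore the last coordinate if $d$ is odd, and write $x=(x',x'')\in\R^p\times\R^p$. Draw independently a $p\times p$ matrix $\Theta$ with i.i.d.\ $\mathcal N(0,1/p)$ entries, a vector $\theta\sim\mathcal N(0,\sigma^2I_p/p)$, and a vector $u\sim\mathcal N(0,I_p/\Lambda)$. The event $\mathcal G=\{\|\Theta\|_{\mathrm{op}}\le3,\ \|\theta\|\le1/4\}$ has probability at least $3/4$. On $\mathcal G$, take the convex function
$$\varphi(x)=\max\big\{-\langle\theta,x'\rangle,\ \ T\|x''-\Theta x'\|-1,\ \ 10T\,\dist(x,\mathcal C_{(u,\Theta u)})-1\big\},$$
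and take $\varphi=0$ outside $\mathcal G$. The second branch is the tube of \cite{RH}. We compare $\varphi$ with a reference function that does not depend on $u$ and is defined for all $\Theta,\theta$:
$$\varphi_0(x)=\max\big\{(-\langle\theta,x'\rangle)\wedge1,\ \ T(\|x''-\Theta x'\|\wedge8)-1,\ \ 10T(\|x\|-1)_+-1\big\}.$$
If $\|x\|\ge2$, the third branch of $\varphi_0$ is the largest. On $\mathcal G$, removing the two truncations does not change $\varphi_0$, and $\varphi_0\ge-1/2$. So on $\mathcal G$, \eqref{eq:spike} shows that $\varphi(x)=\varphi_0(x)$ whenever $\langle x'+\Theta^\top x'',u\rangle\le\|x\|$.

In Steps 2 and 3, the data $\mathcal D$ are generated from $\varphi_0$. There are finitely many possible histories, and their likelihoods are positive and Lipschitz in $(\Theta,\theta)$. For almost every parameter, the score is therefore a sum of martingale differences. The $t$-th one is a multiple of $\nabla\varphi_0(x_t)$ and has conditional second moment at most $6\varepsilon^2\|\nabla\varphi_0(x_t)\|^2$, where the gradient is taken in the parameter.

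\paragraph{Step 2: Few directions of the tube are found.} Let $E_0=\{0\}$. Call round $t\le n$ \emph{fresh} if $\|x_t''-\Theta x_t'\|\le2/T$ and $\dist(x_t',E_{t-1})>10/T$. Set $E_t=E_{t-1}+\R x_t'$ in a fresh round, and $E_t=E_{t-1}$ otherwise.

We have $\|\nabla_\Theta\varphi_0\|_F\le2T$. The Gaussian logarithmic Sobolev inequality, applied to the posterior of $\Theta$, bounds the mutual information:
$$I(\Theta;\mathcal D)\le I(\Theta;\mathcal D\mid\theta)\le\frac{24nT^2\varepsilon^2}{2p}=\frac{12d^3}{\Lambda^4p}\le\frac{p^2}{4\Lambda^2}.$$

Let $j=\lceil p/\Lambda\rceil$, and suppose for a moment that $\Theta$ is independent of $\mathcal D$. Take $j$ queries whose first blocks are each at distance more than $10/T$ from the span of the previous ones. By Gram--Schmidt and the second part of \eqref{eq:fano}, they all satisfy $\|x''-\Theta x'\|\le2/T$ with probability at most $e^{-pj}$. So $\dim E_n\ge j$ would have probability at most $n^je^{-pj}\le e^{-pj/2}$. By the first part of \eqref{eq:fano}, its true probability is at most $1/\Lambda$. Hence $\E\dim E_n\le2p/\Lambda$.

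\paragraph{Step 3: Little is learnt about $\theta$.} Let $\vartheta=\sqrt p\,\theta/\sigma$, which is standard Gaussian, and let $\mathcal S=\sum_t\mathcal S_t$ be the score in $\vartheta$. The term $\mathcal S_t$ is a multiple of $x_t'$, and it vanishes unless $\|x_t''-\Theta x_t'\|\le2/T$. In that case $\dist(x_t',E_t)\le10/T$.

Let $Q_t$ be the projection on $E_t^\perp$. Given $\Theta$, it is determined before $y_t$ is observed. So $\mathcal S'=\sum_tQ_t\mathcal S_t$ is a sum of martingale differences, and $Q_n\mathcal S=Q_n\mathcal S'$. This gives
$$\E\|Q_n(\mathcal S-\vartheta)\|^2\le\E\|\mathcal S'-\vartheta\|^2\le p+\frac{600n\varepsilon^2\sigma^2}{pT^2}=p+\frac{600d^2}{\Lambda^2p},\qquad \E\|\mathcal S-\vartheta\|^2\le2n.$$

The posterior of $\vartheta$ given $(\Theta,\mathcal D)$ has Fisher matrix $\mathcal F=\E[(\mathcal S-\vartheta)(\mathcal S-\vartheta)^\top\mid\Theta,\mathcal D]$. By the matrix form of Stam's inequality \cite{DCT}, its differential entropy is at least $\frac12\log\det(2\pi e\,\mathcal F^{-1})$. For any positive definite $B$, $\log\det\mathcal F\le\tr(B\mathcal F)-p-\log\det B$. Taking $B=Q_n+(I-Q_n)/n$ gives
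$$I(\theta;\mathcal D\mid\Theta)\le\tfrac12\E\log\det\mathcal F\le\frac12\Big[\frac{600d^2}{\Lambda^2p}+2+\frac{2p\log n}\Lambda\Big]\le\frac p{10}.$$

\paragraph{Step 4: There is room for an unseen spike.} For $t\le n+1$, let $q_t=(x_t'+\Theta^\top x_t'')/\|x_t\|$, with $q_t=0$ if $x_t=0$. Let $\mathcal H$ be the convex hull of the vectors $\pm4q_t$. If $\|\Theta\|_{\mathrm{op}}\le3$, then $\|q_t\|\le4$. By Maurey's sampling argument, $\mathcal H$ is then covered by $(2n+2)^{C/\sigma^2}\le e^{p/2}$ balls of radius $\sigma/10$.

If $\theta$ were independent of $(\Theta,\mathcal D)$, the event $\mathcal G\cap\{\dist(\theta,\mathcal H)<\sigma/10\}$ would thus have probability at most $e^{-p/2}$. By Step 3 and \eqref{eq:fano}, its true probability is at most $1/4$. So with probability at least $1/2$, both $\mathcal G$ and $\dist(\theta,\mathcal H)\ge\sigma/10$ hold.

On that event, there is a unit vector $v$ with $\langle\theta,v\rangle\ge4\max_t|\langle q_t,v\rangle|+\sigma/10$. The vector $u_0=2v/\langle\theta,v\rangle$ satisfies
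$$\langle\theta,u_0\rangle=2,\qquad \max_t|\langle q_t,u_0\rangle|\le\tfrac12,\qquad \|u_0\|\le20/\sigma\le\sqrt d/8.$$
Under $\varphi_0$, the vector $u$ is independent of $(\Theta,\theta,\mathcal D)$. With conditional probability at least $1/2$, it lies in the symmetric set
$$\mathcal U=\big\{u:\ |\langle\theta,u\rangle|\le1,\ \max_t|\langle q_t,u\rangle|\le\tfrac12,\ \|u\|\le\sqrt d/8\big\}.$$
By the Gaussian shift formula and symmetry, $u\in u_0+\mathcal U$ with conditional probability at least $\frac12\exp(-\Lambda\|u_0\|^2/2)\ge\frac12e^{-\lambda/2}$.

We have found an event of probability at least $\frac14e^{-\lambda/2}>\delta$ on which $\mathcal G$ holds, $\langle\theta,u\rangle\ge1$, $\|u\|\le\sqrt d/4$, and $\langle q_t,u\rangle\le1$ for all $t\le n+1$. On this event, $\varphi$ and $\varphi_0$ agree at all the $x_t$. The event therefore has the same probability when the data are generated from $\varphi$. On it, $\varphi(\hat x)\ge-1/2$, whereas $(u,\Theta u)\in\X$ and $\varphi(u,\Theta u)=-1$. So the regret is at least $\varepsilon/2$.

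\paragraph{Step 5: The case $\lambda>d$.} No tube is needed here. Draw $u$ uniformly on the sphere of radius $\sqrt{d/\Lambda}$ in $\R^d$, and take
$$\varphi(x)=\max\big\{-\langle u,x\rangle/\|u\|^2,\ 10\,\dist(x,\mathcal C_u)-1\big\}.$$
Let $\varphi_1$ be the same function with $\mathbb B(1)$ in place of $\mathcal C_u$. Let $\varphi_0$ be $\varphi_1$ with its first branch replaced by $0$. Write $\mathbb P_0,\mathbb P_1$ for the corresponding joint laws of $(u,\mathcal D)$, and let
$$\mathcal A=\{\langle x_t,u\rangle\le\|x_t\|\text{ for all }t\le n+1\}.$$
Under $\mathbb P_0$, the data are independent of $u$. So $\mathbb P_0(\mathcal A)\ge1-(n+1)e^{-\Lambda/2}\ge1/2$. Moreover $|\varphi_1-\varphi_0|(x)\le\mathbf 1\{\|x\|\le2\}\,|\langle u,x\rangle|/\|u\|^2$, and hence
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le6n\varepsilon^2\cdot\frac{4\Lambda}{d^2}=\frac{24\lambda}{\Lambda^3}.$$
By \eqref{eq:fano}, $\mathbb P_1(\mathcal A)>\delta$. By \eqref{eq:spike}, $\mathcal A$ has the same probability under $\varphi$. On $\mathcal A$ we have $\varphi(\hat x)=\varphi_1(\hat x)\ge-1/2$, whereas $\varphi(u)=-1$. \qed

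\subsection{Proofs of the technical lemmas}\label{ss:tech}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Let $Y_t=tv+(1-t)W$ and $\psi(t)=\E u(Y_t)$. The function $\psi$ is convex on $[0,1]$, with $\psi(1)=u(v)$ and $\psi'(0)=\langle g,v\rangle-\tr S$. For $t<1$,
$$\psi''(t)=(1-t)^{-2}\,\E\|v-Y_t\|^2_{\nabla^2u(Y_t)}.$$
Let $t\le t_0=1/(10r\Lambda)$ and $\mathcal B=\{y:\|y\|^2\le d\Lambda,\ |\langle y,v\rangle|\le r\Lambda\}$. On $\mathcal B$ we have $(1-t)^{-2}\|y-tv\|^2\le\|y\|^2+0.6$. So the density of $Y_t$ is at least half that of $W$ on $\mathcal B$. Since $\mathbb P(W\notin\mathcal B)\le e^{-c\Lambda}$,
$$\psi''(t)\ge\tfrac12\E\big[\mathbf 1_{\mathcal B}(W)\|v-W\|^2_{\nabla^2u(W)}\big]\ge\tfrac14\|v\|_S^2-\tfrac12d\Lambda\,\tr S-\tfrac1n.$$
We conclude with $\psi(1)\ge\psi(0)+\psi'(0)+\frac12\int_0^{t_0}\psi''$.
\end{proof}

The next two proofs use Markov's inequality for polynomials: if $P$ has degree at most $\Lambda$, then $\sup|P'|\le(2\Lambda^2/l)\sup|P|$ on any interval of length $l$.

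\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Let $W_\rho=\rho W+\sqrt{1-\rho^2}\,W'$ and
$$\psi(\rho)=\E\langle\nabla u(W),\nabla v(W_\rho)\rangle-\langle\E\nabla u(W),\E\nabla v(W)\rangle.$$
The Hermite expansion gives $\psi(\rho)=\sum_{j\ge1}c_j\rho^j$, with $\sum_j|c_j|\le n^{300}$ and $c_1=\tr(B_uB_v)$. For smooth $u,v$, Gaussian interpolation gives $\psi'(\rho)=\E\,\tr(\nabla^2u(W)\nabla^2v(W_\rho))\ge0$. By approximation, $\psi$ is non-decreasing in general. Thus $0\le\psi\le\psi(1)$ on $[0,1]$.

The truncation of the series at degree $\Lambda$ is therefore bounded on $[0,1/2]$ by $\psi(1)+n^{300}2^{-\Lambda}$. Markov's inequality gives $c_1\le4\Lambda^2(\psi(1)+n^{300}2^{-\Lambda})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
Equip the polynomials of degree at most $\Lambda$ with the supremum norm on $[-1/2,1/2]$. By Markov's inequality, the linear form $P\mapsto\beta(P(\rho)-P(0))$ has norm at most $2\Lambda^2\beta\rho=1/2$. By the theorems of Hahn--Banach and Carath\'eodory, it is represented by a finitely supported $\nu$ with $\|\nu\|\le1/2$.

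Now $T_\varrho$ multiplies the Hermite component of degree $j$ by $\varrho^j$. So the two operators in the statement agree in degrees $j\le\Lambda$. In degree $j>\Lambda$, their multipliers differ by at most $\beta\rho^j+2^{-j}\le2^{1-\Lambda}$.
\end{proof}

For the last two proofs, fix $z\in\Z$ and $s\le1/2$. Write $\phi_z(W)=\bar f(x_s(z,W))$ and $\phi_z^o(W)=f(\Pi x_s(z,W))\in[0,1]$. The distance to $K$ is convex and vanishes at $x(z)$. So \eqref{eq:ext} and \eqref{eq:map} give
\begin{equation}\label{eq:obs}
\phi_z\ge\phi_z^o,\qquad \|\phi_z-\phi_z^o\|_{L^2(W)}\le2n^{-48}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
Let $\hat\nabla_i$ be the vector that multiplies $\zeta$ in the update. We have $\nabla g_s(u_i)=\frac{(1-s)R}s\E[\phi_{u_i}(W)W]$. By \eqref{eq:obs}, $\hat\nabla_i$ estimates $\nabla\phi(u_i)$ with bias at most $Gn^{-40}$. Also $\|\hat\nabla_i\|^2\le C(G^2d\Lambda+\|a\|^2+1)$. Strong convexity and the contraction property of the projection give
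$$\phi(u_i)-\phi(z)\le\frac{1-\zeta}{2\zeta}\|u_i-z\|^2-\frac1{2\zeta}\|u_{i+1}-z\|^2+\frac\zeta2\|\hat\nabla_i\|^2+2Gn^{-40}+\mathcal M_i.$$
Here $\mathcal M_i$ is a martingale difference, sub-Gaussian with variance proxy $CG^2$.

Average these inequalities with the weights $p_i=\zeta(1-\zeta)^{N'-i}/(1-(1-\zeta)^{N'})$. The distance terms telescope to at most $e^{-\Lambda}-\frac12\|u-z\|^2$. Jensen's inequality and $\sum_ip_i^2\le2\zeta$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
\textbf{Budget.} We have $1/(\kappa\varsigma^2)\le128\Lambda^5dR^2/(s\varepsilon k)^2$ and $d/k\le L$. Hence
$$k\Lambda M\le2k\Lambda^2+\frac{128\Lambda^7LR^2}{s^2\varepsilon^2}\le\frac{Cn}\Lambda\le\frac n{10}.$$

\noindent\textbf{Law of the accepted vector.} Fix the current point $z\in\Z$, and let $\bar\phi=\E\phi_z^o(W)$. Define three functions of $W$:
$$V=\beta(T_\rho\phi_z-\bar\phi),\qquad V^o=\beta(T_\rho\phi_z^o-\bar\phi),\qquad \hat V=\int T_\varrho\phi_z^o\,d\nu(\varrho).$$
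Note that $U(z+\varsigma W)=V(W)+\beta\bar\phi$ and $|\hat V|\le1/2$.

Without the cap on queries, a proposal $W$ is accepted with probability $\E[(1/2-\hat V)^Q\mid W]=\exp(-1/2-\hat V(W))$. It is always accepted when $Q=0$, so the cap is reached with probability at most $Ce^{-c\Lambda}$. Therefore the accepted vector has density at most $4$ with respect to the standard Gaussian law. Its law is also within $Ce^{-c\Lambda}$, in total variation, of the Gaussian law tilted by $\exp(-\hat V)$.

By Lemma~\ref{lem:nu} and \eqref{eq:obs}, $\|V-\hat V\|_{L^2(W)}\le n^{-40}$. Moreover $V\ge V^o$, and $V^o$ is centered and $1$-Lipschitz, so $\E\exp(-2V)\le C$. The Cauchy--Schwarz inequality gives $\E|\exp(-V)-\exp(-\hat V)|\le Cn^{-40}$. This has two consequences. First, the accepted vector is within $Cn^{-40}$ in total variation of the Gaussian law tilted by $\exp(-V)$. Second, $\tilde U(z)\ge\beta\bar\phi-1\ge\beta g_s(z)-2$. The bound $\tilde U\le\beta g_s$ is Jensen's inequality.

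\medskip
\noindent\textbf{The exact chain.} Let $\mathcal P$ be the kernel of a move in which the accepted vector has exactly the law tilted by $\exp(-V)$. This is the Gibbs sampler for the density on $\R^d\times\Z$ proportional to
$$\exp\big(-U(y)-\|y-z\|^2/(2\varsigma^2)-\kappa\|z-a\|^2/2\big).$$
So $\pi_a$ is invariant for $\mathcal P$. Let $q=1/(1+\kappa\varsigma^2)$. The law of $y$ given $z$ is $\varsigma^{-2}$-strongly log-concave, and that of $z$ given $y$ is $(q\varsigma^2)^{-1}$-strongly log-concave.

In each half-step, the gradient of the conditional expectation of a function is $\varsigma^{-2}$ times the covariance of that function with the sampled point. By (F3), the two half-steps thus multiply Lipschitz constants by at most $1$ and $q$. So for a linear form $F$ of norm one, $\mathcal P^iF$ is $q^i$-Lipschitz. In particular $|\mathcal P^MF(0)-F(\bar\pi_a)|\le2q^M\le2e^{-\Lambda}$.

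\medskip
\noindent\textbf{The actual chain.} Let $Z_0=0,Z_1,\dots,Z_M=Z$ be the points visited by $\Sample$. Then
$$F(Z)-\mathcal P^MF(0)=\sum_{i=1}^M\big[\mathcal P^{M-i}F(Z_i)-\mathcal P^{M-i+1}F(Z_{i-1})\big].$$
Since $\Z$ has diameter at most $2$, each bracket has conditional mean at most $Cn^{-40}$ in absolute value. Its fluctuation has two sources. Given the accepted vector, Step 3 of the move contributes a variance proxy $q\varsigma^2q^{2(M-i)}$, by (F3). The conditional mean given the accepted vector is a $\varsigma q^{M-i+1}$-Lipschitz function of that vector. Gaussian concentration and the density bound $4$ show that this function is sub-Gaussian, with variance proxy $C\varsigma^2q^{2(M-i+1)}$.

The variance proxies sum to at most $C\varsigma^2q/(1-q)=C/\kappa$. The total bias is at most $CMn^{-40}+2e^{-\Lambda}\le n^{-20}$.
\end{proof}

\end{document}
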